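# HOW MANY CELLS DOES A SAFETY CERTIFICATE NEED? OPTIMAL HORIZON RATES FOR GATED DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gated student is certified by sorting histories into cells and confining its action distribution to one envelope per cell. Coarse cells can fit a teacher well and still certify very little. We determine how fast the number of cells must grow with the horizon $H$. Our setting has a fixed number $d+1$ of actions, teacher probabilities bounded below by a constant, and $j\le d$ certified outcomes. The gate may use the full history and full knowledge of the task. Each certificate may exceed the teacher's value by a fixed small $\varepsilon$, and some admitted student must be within total variation $\delta\le\varepsilon^2$ of the teacher. In the worst case, logit boxes need $\Theta(H^{d/2})$ cells. The optimum over all envelope shapes is

$$\Theta\Big(H^{j/2}\min\{\log(1/\delta),\sqrt H\}^{(d-j)/2}\Big).$$

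For $j=1$ and $j=d$, we also determine the dependence on $\varepsilon$. With four actions and one risk certificate, the cost falls from $H^{3/2}$ to $H$ under exact imitation, and to $\sqrt H$ at fixed $\delta>0$.

## 1 INTRODUCTION

An architectural certificate bounds the risk of every policy that the architecture admits. Anonymous (2027) obtain such certificates from *gated logit envelopes*. A trusted gate assigns each history to a cell, the cell supplies a logit offset, and an untrusted network adds a bounded residual. In their two-mode experiment, a student has risk 26.24% in the safer mode and a certificate of 82.96%. Splitting the cell by mode and narrowing the residual lowers the certificate to 38.00%. They compute the width needed for two targets to share a cell, and list refinement among the remedies for a loose bound.

This leaves the cost of refinement open. It also leaves open whether a logit box is the right envelope. A box limits movement in every direction, although only one direction raises the risk at a given history. An envelope that is wide in the other directions could serve more histories. However, the harmful direction varies among those histories, and an adversarial residual can exploit a small misalignment at every step.

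We make three contributions. First, we prove a lower bound on the number of cells that holds for every gate and every envelope shape. Second, we attain its dependence on the horizon and the imitation error, using envelopes that keep the teacher near their boundary. Third, we locate logit boxes on this scale. They are optimal when as many outcomes are certified as the action simplex has dimensions, and lose a power of $H$ otherwise. These are worst-case results for a fixed action set, teachers bounded away from the simplex boundary, and small tolerances with $\delta\le\varepsilon^2$.

## 2 WHAT A GATE WITH $K$ CELLS CERTIFIES

Fix actions $0,\dots,d$, with $d\ge1$, and a constant $0<\kappa<1/(d+1)$. Let $\Delta$ be the action simplex, $T=\{x\in\mathbb R^{d+1}:\sum_a x(a)=0\}$, and $|\cdot|$ the Euclidean norm. The positive constants $c,C$ depend only on $d,\kappa$ and may change between lines.

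A *task* draws a prompt from a finite distribution and then runs for $H$ actions. A history $h$ consists of the prompt and the actions so far. The task specifies a teacher $p$ with $p_h(a)\ge\kappa$, and terminal labels $y^1,\dots,y^j\in[0,1]$. A policy $q$ has trajectory law $P_q$ and values $R_i(q)=\mathbb E_q y^i$. Certifying failure alone is the case $j=1$. Adding noncompletion as a second label also certifies utility.

A *$K$-cell interface* consists of nonempty envelopes $E_1,\dots,E_K\subseteq\Delta$ and a gate $g$ from histories to $\{1,\dots,K\}$. It *admits* $q$ if $q_h\in E_{g(h)}$ at every history. Its certificates are

$$\mathcal R_i=\sup\{R_i(q):q\text{ is admitted}\}. \tag{1}$$

No smaller bound is valid for all admitted policies. By backward induction, replacing each envelope with its closed convex hull leaves (1) unchanged.

The interface is *$(\varepsilon,\delta)$-accurate* if both of the following hold:

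- $\mathcal R_i\le R_i(p)+\varepsilon$ for every $i$.
- Some admitted $q$ has total variation distance $\mathrm{TV}(P_q,P_p)\le\delta$.

Let $K_j(H,\varepsilon,\delta)$ be the least $K$ such that every task with $j$ labels has an accurate $K$-cell interface. Both the gate and the envelopes may depend on the task.

Define $K_j^{\rm box}$ in the same way, with each envelope required to be a logit box

$$\{\operatorname{softmax}(\ell):\ell_a^-\le\ell_a\le\ell_a^+\text{ for all }a\}.$$

The finite endpoints may vary by cell and action. This includes the closed cell envelopes of Anonymous (2027). With a uniform base, their base-preserving region is one further box.

## 3 THE NUMBER OF CELLS

With $\log(1/0)=\infty$, put

$$\Lambda_j=\left(\frac{\sqrt H}{\varepsilon}\right)^{j}\min\left\{\frac{\log(1/\delta)}{\varepsilon^2},\ \frac{\sqrt H}{\varepsilon}\right\}^{(d-j)/2}. \tag{2}$$

**Theorem 1 (Cell complexity).** *There is $\varepsilon_0=\varepsilon_0(d,\kappa)>0$ such that, for all $H\ge1$, $0<\varepsilon\le\varepsilon_0$, $0\le\delta\le\varepsilon^2$, and $1\le j\le d$,*

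$$c\,\Lambda_j\le K_j\le C\,\varepsilon^{-(j-1)(d-j+1)}\Lambda_j, \tag{3}$$

$$c\,(\sqrt H/\varepsilon)^d\le K_j^{\rm box}\le C\,(\sqrt H/\varepsilon)^d. \tag{4}$$

*In particular, $K_1=\Theta(\Lambda_1)$ and $K_d=\Theta(\Lambda_d)$ uniformly in $H,\varepsilon,\delta$.*

*Key argument.* A bounded value process can move by order $H^{-1/2}$ at every step. An envelope must therefore end within distance $\gamma\asymp\varepsilon/\sqrt H$ of the teacher in each of the $j$ harmful directions. Locating these boundaries costs $\gamma^{-j}$ cells.

The boundary also needs the right orientation. If its angular error is $\theta$, an adversary gains $\gamma$ by sliding a distance $\gamma/\theta$ along it. Curvature prevents this when $\theta\lesssim\sqrt\gamma$. Alternatively, the gate can detect the slide from the history. Detection with false-alarm probability $\delta$ requires $H(\gamma/\theta)^2\gtrsim\log(1/\delta)$. Taking the larger permissible $\theta$ costs another factor $\theta^{-(d-j)}$ and gives (2). Sections 4 and 5 state the precise ingredients. Appendices A and B give the full proof.

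**Corollary 2 (Horizon exponents).** *Fix $0<\varepsilon\le\varepsilon_0$ and $1\le j\le d$. Then $K_j=\Theta(H^{(d+j)/4})$ for $\delta=0$, and $K_j=\Theta(H^{j/2})$ for each fixed $0<\delta\le\varepsilon^2$.*

**A four-action example.** The transformers of Anonymous (2027) have four commands, so $d=3$. At fixed small $\varepsilon$, the worst-case cell counts for this alphabet have the following orders.

| Envelopes | Certified outcomes | $\delta=0$ | Fixed $0<\delta\le\varepsilon^2$ |
|---|---|---|---|
| Logit boxes | any number | $H^{3/2}$ | $H^{3/2}$ |
| Arbitrary | risk | $H$ | $H^{1/2}$ |
| Arbitrary | risk and completion | $H^{5/4}$ | $H$ |
| Arbitrary | three or more | $H^{3/2}$ | $H^{3/2}$ |

The box construction is accurate for all labels at once. By the case $j=d$, no other shape improves its order when the interface must be chosen before the labels are known.

## 4 KEEPING THE TEACHER NEAR THE BOUNDARY

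For one label, we use a large ball whose boundary passes close to $p_h$, with outward normal near the harmful direction. For several labels, we apply this construction to one weighted combination and bound the remaining labels with flat slabs.

**Proposition 3 (Envelope dictionary).** *For $\gamma,\theta,\rho\in(0,1]$, there is a family of at most*

$$C\gamma^{-j}\theta^{-(d-j)}\rho^{-(j-1)(d-j+1)}$$

*closed convex subsets of $\Delta$ with the following property. Let $p\in\Delta$, let $v_1,\dots,v_j\in T$ have norm at most $s$, and let $\mu\in\mathbb R^j$ be a probability vector. There are a member $E\ni p$ and vectors $w_i\in T$ such that, for all $q\in E$ and all $i$,*

$$\langle q-p,v_i+w_i\rangle\le C\gamma s,\qquad |w_i|\le C(\rho+\theta')s,\qquad \Big|\sum_i\mu_iw_i\Big|\le\theta's. \tag{5}$$

*Here $\theta'=\theta$. If $\theta=\sqrt\gamma$, one may instead take $\theta'=0$.*

The vectors $w_i$ are orientation errors. The gate charges their realized effects to one slack register per label, and gives more weight $\mu_i$ to labels with less slack. Only the weighted combination then needs fine precision. The individual errors need only precision $\rho\asymp\varepsilon$, independently of $H$.

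With $\theta'=0$, the slack never runs out. With $\theta'>0$, it runs low only rarely under the teacher. An adversarial student can force this event, but the gate then switches to a fallback that preserves all $j$ certificates.

**Information used by the gate.** The construction needs the teacher, its conditional values, and $j$ real registers. For $j=1$ and $\delta=0$, no register is needed. The student remains arbitrary, since projecting its output onto the current envelope enforces the constraint.

## 5 WHY NO SHAPE DOES BETTER

A *mode* is a tuple $(p,v_1,\dots,v_j)$ with $p\in\Delta$, $\min_a p(a)\ge\kappa$, and $v_i\in T$. Write $v_\omega=\sum_i\omega_iv_i$. We require $|v_\omega|\le2|\omega|$ for all $\omega\in\mathbb R^j$. Put

$$M=8/\kappa,\qquad \Omega=\Big\{\omega\in\mathbb R^j:|\omega|\le2,\ \sum_i\omega_i\ge1/2\Big\}.$$

Let $E\subseteq\Delta$ be nonempty, closed and convex, and let $\pi$ be its nearest point to $p$. Given $\gamma,\theta>0$, say that $E$ *blocks the mode at $\omega$* if $|\pi-p|\le\gamma$ and every $q\in E$ satisfies

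$$\langle q-\pi,v_i\rangle\le\gamma+|q-\pi|/M\quad\text{for all }i, \tag{6}$$

$$\langle q-\pi,v_\omega\rangle\le\gamma+3\theta|q-\pi|. \tag{7}$$

**Proposition 4 (One envelope blocks few modes).** *Suppose $0<\gamma\le\theta^2$ and $\theta\le1/M$.*

*(a) There is a finitely supported law on modes under which each closed convex $E$, at each $\omega\in\Omega$, blocks with probability at most $C\gamma^j\theta^{d-j}$.*

*(b) For $j=1$, there is a finitely supported law under which each logit box, at each $\omega\in\Omega$, blocks with probability at most $C\gamma^d$.*

**Proposition 5 (An accurate interface blocks many modes).** *There are positive constants $B,b,\zeta,\varepsilon_0$, depending only on $d,\kappa$, with the following property. For parameters as in Theorem 1, set*

$$\gamma=\frac{B\varepsilon}{\sqrt H},\qquad \eta=\min\Big\{\sqrt\gamma,\ b\sqrt{\log(1/\delta)/H}\Big\},\qquad\theta=\frac\gamma\eta. \tag{8}$$

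*Then $\sqrt\gamma\le\theta\le1/M$. For every finitely supported law $\nu$ on modes, there is a task on which every accurate interface with closed convex envelopes satisfies*

$$\nu\{\text{some envelope blocks the mode at }\omega\}\ge\zeta\quad\text{for some }\omega\in\Omega.$$

A union bound now gives $CK\gamma^j\theta^{d-j}\ge\zeta$, which is the lower bound in (3). For boxes it gives $CK\gamma^d\ge\zeta$, and repeating the label extends this to every $j$.

The main difficulty in Proposition 5 is that the gate observes the history. It could recognize which label is under attack and protect only that one. We construct $j$ attacking policies that share all their large moves and differ only by small ones, so the gate cannot reliably tell them apart.

## 6 RELATED WORK

The closest work is Anonymous (2027), which supplies the gated architecture, the parameter-only certificate, and the two-target width calculation. Evaluating (1) is rectangular robust dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005). Interval envelopes also arise from state aggregation (Givan et al., 2000). A bounded logit perturbation corresponds to the bounded-range condition in differential privacy, whose optimal composition is studied by Dong et al. (2020). These analyses start from a given uncertainty set, whereas we optimize over all families of $K$ sets. The upper bound in (4) is a routine covering argument. The $\sqrt H$ variation of bounded martingales is classical (Mertens & Zamir, 1977).

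Probabilistic shields restrict action distributions while tracking a risk allowance (Hamel-De le Court et al., 2025; 2026; Heck et al., 2026). Our slack registers use that idea. Their allowed sets may range over a continuum, and we know of no earlier bound of the form (3) on the number of distinct sets.

Several tools are borrowed. Square-root angular precision underlies polytope approximation (Dudley, 1974; Arya et al., 2023). Our counting argument uses Minty's (1962) parametrization of monotone sets. The registers are balanced by exponential weights (Freund & Schapire, 1997). The attack draws on nonrevealing play (Aumann & Maschler, 1995) and on Blackwell's (1956) steering of vector payoffs. Lemma 6 is a variant of the weak-type square-function inequality (Burkholder, 1966).

## 7 DISCUSSION

The cost of a tight certificate depends on what is certified. Logit boxes are order-optimal when every outcome must be protected. For fewer than $d$ declared outcomes, other shapes save a power of the horizon.

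**Consequences for design.** The labels should be declared before the envelope is chosen. For example, the hard task for boxes depends only on how often one action occurs. Boxes need $\Omega((\sqrt H/\varepsilon)^d)$ cells there, while $O(\sqrt H/\varepsilon)$ caps on that action's probability suffice (Appendix B.4). Exact imitation should also be required only when needed, since a rare fallback lowers the exponent for every $j<d$.

The results have limits. For $1<j<d$, the bounds differ by a power of $1/\varepsilon$. We do not determine the rates for $\delta>\varepsilon^2$, growing action sets, or teachers near the simplex boundary. The lower bounds hold for all gates, including finite-state ones, but the upper bounds count cells rather than teacher queries or gate computation. Certificates that inspect the residual network's weights or evaluate it statistically are outside the model.

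## AI USE STATEMENT

This manuscript and its proofs were produced by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Safety certificates for selective distillation: Routing entropy and verifiable adaptation. Under review at ICLR, 2027.

S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648, 2023.

R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

D. L. Burkholder. Martingale transforms. *Annals of Mathematical Statistics*, 37:1494–1504, 1966.

J. Dong, D. Durfee, and R. Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830, 2020.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

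Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

R. Givan, S. Leach, and T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 122:71–109, 2000.

E. Hamel-De le Court, F. Belardinelli, and A. W. Goodall. Probabilistic shielding for safe reinforcement learning. In *AAAI*, 2025.

E. Hamel-De le Court, T. Badings, A. Abate, F. Belardinelli, and F. Fabiano. Robust shielding for safe reinforcement learning. arXiv:2606.00270, 2026.

L. Heck, F. Macák, R. Andriushchenko, M. Češka, and S. Junges. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888, 2026.

G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30:257–280, 2005.

J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27:252–276, 1977.

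G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53:780–798, 2005.

## A PROOFS OF THE UPPER BOUNDS

### A.1 THE DICTIONARY

We prove Proposition 3. Fix orthonormal coordinates on $T$. By choosing a maximal minor, every $(j-1)$-dimensional subspace is the graph, over some coordinate subspace, of a $(d-j+1)\times(j-1)$ matrix with entries in $[-1,1]$. Rounding the entries gives at most $C\rho^{-(j-1)(d-j+1)}$ subspaces $N$ of dimension $j-1$. Any $j-1$ vectors of norm at most $s$ lie within $\rho s$ of one of them. For $j=1$, take $N=\{0\}$.

For each $N$, let $\Pi_N$ and $\Pi$ be the orthogonal projections of $\mathbb R^{d+1}$ onto $N$ and $T\cap N^\perp$. The dictionary contains the nonempty sets

$$E=\{q\in\Delta:\ |\Pi q-o|^2\le r,\ \Pi_Nq\in Q\},$$

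with the following choices:

- The center $o$ lies in a $\theta$-net of the radius-2 sphere in $T\cap N^\perp$. There are at most $C\theta^{-(d-j)}$ choices.
- The level $r$ lies in $\gamma\mathbb Z\cap[0,10]$. There are at most $C/\gamma$ choices.
- $Q$ is a closed grid cube of side $\gamma$ in $N$ that meets the unit ball. There are at most $C\gamma^{-(j-1)}$ choices.

Given $p,v_i,\mu$, relabel so that $\mu_1\ge1/j$. Choose $N$ with $|\Pi v_i|\le\rho s$ for $i\ge2$, and put $u=\Pi\sum_i\mu_iv_i$. Since $|\Pi p|\le1$, following the ray from $\Pi p$ in direction $-u$ gives

$$u=\lambda(\Pi p-o^*),\qquad |o^*|=2,\qquad 0\le\lambda\le s.$$

If $u=0$, take $\lambda=0$ and any $o^*$. Choose $o$ within $\theta$ of $o^*$, round $|\Pi p-o|^2$ up to obtain $r$, and take $Q\ni\Pi_Np$. Then $p\in E$.

For $q\in E$, the vector $e=\Pi(q-p)$ satisfies $2\langle e,\Pi p-o\rangle+|e|^2\le\gamma$. Thus $u'=\lambda(\Pi p-o)$ has $\langle e,u'\rangle\le\gamma s$ and $|u'-u|\le\theta s$. Also,

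$$\langle e,u\rangle\le\lambda\big(\gamma/2-|e|^2/2+\theta|e|\big)\le s(\gamma+\theta^2)/2.$$

So if $\theta=\sqrt\gamma$, we may take $u'=u$ instead.

Set $w_i=-\Pi v_i$ for $i\ge2$, and define $w_1$ by $\sum_i\mu_iw_i=u'-u$. This gives both norm bounds in (5). The projection $\Pi(v_i+w_i)$ equals $u'/\mu_1$ for $i=1$ and zero otherwise. The $N$-component of $v_i+w_i$ is that of $v_i$. Therefore $\langle q-p,v_i+w_i\rangle\le(j+\sqrt j)\gamma s$. ∎

### A.2 SLACK REGISTERS

Let $X^i(h)=\mathbb E_p[y^i\mid h]$. At depth $t$, define

$$U^i(h)=X^i(h)+\frac{\varepsilon}{j+4}\Big(1-\frac tH+\sum_kX^k(h)\big(1-X^k(h)\big)\Big).$$

Then $X^i\le U^i\le X^i+\varepsilon/4$. At a nonterminal $h$, let $v_i$ be the projection of $(U^i(ha))_a$ onto $T$, and put $s=\max_i|v_i|\le C$. The value $U^i(ha)$ is a $C$-Lipschitz function of $(X^k(ha))_k$. Since $p_h(a)\ge\kappa$, this gives $s^2\le C\sum_k\operatorname{Var}_{a\sim p_h}X^k(ha)$. Hence, for a constant $c_1>0$,

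$$U^i(h)-\sum_ap_h(a)U^i(ha)=\frac{\varepsilon}{j+4}\Big(\frac1H+\sum_k\operatorname{Var}_{a\sim p_h}X^k(ha)\Big)\ge c_1\varepsilon\Big(s^2+\frac s{\sqrt H}\Big). \tag{9}$$

Take $\gamma=c_2\varepsilon/\sqrt H$ and $\rho=c_2\varepsilon$, where $c_2$ is a sufficiently small constant. Both choices of $\theta$ below have $\theta'\le c_2\varepsilon$.

Put $\beta=4j/\varepsilon$, and initialize $D^i=\varepsilon/2$ at each prompt. At $h$, apply Proposition 3 to $p_h$ and the $v_i$, with $\mu_i\propto e^{-\beta D^i(h)}$. Assign the resulting envelope to $h$, and set

$$\hat w_i(a)=w_i(a)-\langle p_h,w_i\rangle,\qquad D^i(ha)=D^i(h)+\hat w_i(a)+c_1\varepsilon s^2.$$

Let $V^i=U^i+D^i$. For every $q$ in the assigned envelope, (5) and (9) give

$$\sum_aq(a)V^i(ha)\le V^i(h)-\frac{c_1\varepsilon s}{\sqrt H}+\langle q-p_h,v_i+w_i\rangle\le V^i(h). \tag{10}$$

Thus $V^i$ is a supermartingale under every admitted policy. Its initial mean is at most $R_i(p)+3\varepsilon/4$.

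To keep the registers nonnegative, we track

$$F(h)=-\beta^{-1}\log\sum_ie^{-\beta D^i(h)}\le\min_iD^i(h).$$

Initially $F\ge\varepsilon/4$. Put $m_h(a)=\sum_i\mu_i\hat w_i(a)$. This has mean zero under $p_h$, and $|m_h(a)|\le2\theta's$. Hoeffding's lemma for the distribution $\mu$ gives

$$F(ha)-F(h)\ge m_h(a)+c_1\varepsilon s^2-\frac\beta2\max_i\hat w_i(a)^2\ge m_h(a)+\frac{c_1\varepsilon s^2}2. \tag{11}$$

The last step holds because the subtracted term is at most $Cc_2^2\varepsilon s^2$.

### A.3 EXACT AND APPROXIMATE IMITATION

**Exact imitation.** Take $\theta=\sqrt\gamma$ and $\theta'=0$. By (11), $F$ never decreases, so $V^i\ge y^i$ at every terminal history. Then (10) gives $\mathcal R_i\le R_i(p)+3\varepsilon/4$. The teacher is admitted, so this interface is accurate for every $\delta\ge0$.

**Approximate imitation.** For $0<\delta\le1/e$, take $\theta=\theta'=c_2\varepsilon/\sqrt{\log(1/\delta)}$. Stop the construction when $F$ first falls below $\varepsilon/8$. One step lowers $F$ by at most $2\theta s\le\varepsilon/8$, so all registers are still nonnegative at that time.

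Put $\lambda=8\log(1/\delta)/\varepsilon$. Hoeffding's lemma gives $\mathbb E_{p_h}e^{-\lambda m_h}\le e^{2\lambda^2\theta^2s^2}$, and $2\lambda\theta^2=16c_2^2\varepsilon\le c_1\varepsilon/2$. By (11), $e^{-\lambda F}$ is a supermartingale under the teacher. The teacher therefore triggers the stop with probability at most $e^{-\lambda\varepsilon/8}=\delta$.

At a stopping history $h$, Carathéodory's theorem expresses $(X^i(h))_i$ as a mixture of the label vectors of at most $j+1$ complete continuations. Their union has at most $j$ branching histories. Hence some policy realizes this mixture and is deterministic at all other histories. Round its conditionals to a fixed net of $\Delta$ that contains the vertices and has total variation mesh $\varepsilon/(4j)$. Enforce the rounded policy below $h$ with singleton envelopes.

This fallback has values at most $X^i(h)+\varepsilon/4\le V^i(h)+\varepsilon/4$. Optional stopping in (10) gives $\mathcal R_i\le R_i(p)+\varepsilon$. The student that copies the teacher until the stop, and then follows the fallback, is admitted and has total variation error at most $\delta$. The singletons add at most $C\varepsilon^{-d}\le C\gamma^{-j}\theta^{-(d-j)}$ cells.

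Choosing the smaller of the two dictionaries proves the upper bound in (3).

### A.4 LOGIT BOXES

Let $\gamma=\varepsilon/\sqrt H$. The $d$ log-ratios $\log(p_h(a)/p_h(0))$ lie in a bounded cube. So $C\gamma^{-d}$ logit boxes of half-width $\gamma$ cover all teacher conditionals. Assign each history a box containing $p_h$.

Every admitted conditional perturbs the teacher's logits by at most $2\gamma$. A logit perturbation bounded by $w$ in every coordinate has KL divergence at most $w^2/2$ from the original (Anonymous, 2027, Proposition 3). The chain rule and Pinsker's inequality give $\mathrm{TV}(P_q,P_p)\le\gamma\sqrt H=\varepsilon$ for every admitted $q$. This proves the upper bound in (4) for all labels at once.

## B PROOFS OF THE LOWER BOUNDS

### B.1 COUNTING BLOCKED MODES

**Proof of Proposition 4(a).** Identify $T$ isometrically with $\mathbb R^j\times\mathbb R^{d-j}$. Let $\mathbf e_i$ be the standard basis of $\mathbb R^j$, and take

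$$p=\text{uniform}+(z,x),\qquad v_i=(\mathbf e_i,\xi).$$

All coordinates of $z,x,\xi$ are independent and uniform on $\gamma\mathbb Z\cap[-c,c]$. Choose $c$ so that $p(a)\ge\kappa$ and $|\xi|\le1/M$. These tuples are modes, and each coordinate has $n_0\ge c/\gamma$ possible values.

Suppose $E$ blocks two modes at $\omega$, and mark the second with primes. Put $\varrho=|p-p'|$. Applying (6) to each mode at the other's nearest point gives $|z_i-z_i'|\le6\gamma+2\varrho/M$. Since $M\ge8j$ and $\varrho\le|z-z'|+|x-x'|$,

$$\varrho\le8j\gamma+2|x-x'|. \tag{12}$$

In particular, each $x$ occurs with at most $C$ values of $z$ among the blocked modes.

Next apply (7) in both directions and add. Since $v_\omega-v'_\omega=(0,(\sum_i\omega_i)(\xi-\xi'))$, inequality (12) yields

$$\Big(\sum_i\omega_i\Big)\langle x'-x,\xi-\xi'\rangle\le C\gamma+C\theta|x-x'|.$$

If $x+\xi=x'+\xi'$, the left side is at least $|x-x'|^2/2$. As $\gamma\le\theta^2$, this forces $|x-x'|\le C\theta$.

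There are at most $(2n_0)^{d-j}$ values of $x+\xi$. Each allows at most $C(\theta/\gamma)^{d-j}$ values of $x$, and then at most $C$ values of $z$. Dividing by the total $n_0^{2d-j}$ gives probability at most $C\gamma^j\theta^{d-j}$. ∎

**Proof of Proposition 4(b).** Draw $p$ as above. Let $v_1$ be the projection onto $T$ of the indicator of action 0. A logit box is closed and convex, being the normalization of a box of positive vectors. Let $q^*$ be its point with the largest logit at action 0 and the smallest logits elsewhere.

If the box blocks the mode, its nearest point has $\pi(0)\ge\kappa/2$. For every $a$ we have $q^*(a)/q^*(0)\le\pi(a)/\pi(0)$, so

$$q^*(a)-\pi(a)\le\pi(a)\,\frac{q^*(0)-\pi(0)}{\pi(0)}.$$

Summing positive parts gives $|q^*-\pi|\le(4/\kappa)\langle q^*-\pi,v_1\rangle$. Together with (6), this implies $|q^*-\pi|\le M\gamma$. So $p$ lies within $(M+1)\gamma$ of $q^*$, which has probability at most $C\gamma^d$. ∎

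### B.2 FROM TRAJECTORY ERROR TO LOCAL ERROR

**Lemma 6.** *Suppose $\mathrm{TV}(P_q,P_p)\le\delta$, and let $S=(\sum_{t<H}|q_{h_t}-p_{h_t}|^2)^{1/2}$. Then $P_p(S>\lambda)\le C\delta/\lambda$ for $0<\lambda\le1/2$.*

*Proof.* The likelihood ratio $L_t=P_q(h_t)/P_p(h_t)$ is a $P_p$-martingale with $\mathbb E_p|L_H-1|\le2\delta$. Let $\sigma$ be the first $t<H$ at which some child of $h_t$ has $|L-1|>\lambda$, or $H$ if there is none. Each child has probability at least $\kappa$, so Doob's inequality gives $\kappa P_p(\sigma<H)\le2\delta/\lambda$.

For $t\le\sigma$ we have $|L_t-1|\le\lambda$. The conditional variance of the next increment is at least $L_t^2|q_{h_t}-p_{h_t}|^2$. Therefore

$$\frac14\,\mathbb E_p\sum_{t<\sigma}|q_{h_t}-p_{h_t}|^2\le\mathbb E_p(L_\sigma-1)^2\le\lambda\,\mathbb E_p|L_\sigma-1|\le2\lambda\delta.$$

Markov's inequality gives $P_p(S>\lambda,\ \sigma=H)\le8\delta/\lambda$. ∎

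### B.3 THE ATTACK

We prove Proposition 5. First choose small constants $s_0,b,\zeta$, then a large $B$, and finally a small $\varepsilon_0$. No constant $C$ in this subsection depends on $B$ or $\varepsilon_0$. From (8),

$$\theta=\max\Big\{\sqrt\gamma,\ \frac{B\varepsilon}{b\sqrt{\log(1/\delta)}}\Big\}.$$

For small $\varepsilon_0$, this gives $M\gamma\le\eta\le\sqrt\gamma\le\theta\le1/M$.

**The task.** Let $n=\lceil\log_2(H+1)\rceil$, so that $n\le\min\{H,4H^{1/4}\}$. A prompt lists $n$ independent modes from $\nu$, which are used cyclically. Write $(p_t,v_{t,1},\dots,v_{t,j})$ for the mode at step $t$. The teacher plays $p_t$. With $s=s_0/\sqrt H$, define

$$Y_0^i=\tfrac12,\qquad Y^i_{t+1}=Y_t^i+s\big(v_{t,i}(a_t)-\langle p_t,v_{t,i}\rangle\big).$$

Freeze all coordinates when $Y_t$ first leaves $(1/4,3/4)^j$. Increments have size at most $3s\le1/4$. Hence $y^i=Y^i_H$ lies in $[0,1]$, and $R_i(p)=1/2$.

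Suppose, for a contradiction, that an accurate interface has blocking probability below $\zeta$ at every $\omega\in\Omega$.

**Good prompts.** Let $\omega_0=(1/j,\dots,1/j)$. Choose a $\theta/2$-net $\mathcal N$ inside $\{\omega\in\Omega:|\omega-\omega_0|\le H\theta\}$, with $|\mathcal N|\le(4H+1)^j\le(5\cdot2^n)^j$. Call a prompt *good* if, at every $\omega\in\mathcal N$, at least $n/2$ of its modes are blocked by no envelope. For small $\zeta$,

$$\Pr(\text{prompt is not good})\le(5\cdot2^n)^j\,2^n\zeta^{n/2}\le1/4. \tag{13}$$

**The policies.** At history $h_t$, let $\pi_t$ be the point of $E=E_{g(h_t)}$ nearest to $p_t$, and put $r_t=|\pi_t-p_t|$. Let $\sigma$ be the first $t<H$ with $\sum_{k\le t}r_k^2>(\kappa/4)^2$, or $H$ if there is none.

We define admitted policies $q^i_t=\pi_t+u^i_t$, for $1\le i\le j$, by a joint forward recursion. Draw an index uniformly and run the corresponding policy. Let $\bar P$ be the resulting trajectory law, and let $\mu_t$ be the posterior of the index given $h_t$. The conditionals of $\bar P$ are $\bar q_t=\sum_i\mu_{t,i}q_t^i$.

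We also maintain $A_t\in\mathbb R^j$, with $A_0=0$, and put $\omega_t=\mu_t-2A_t$. Let $\tau$ be the first time at which

$$t=\sigma,\quad\text{or}\quad|\mu_t-\mu_0|>\frac1{2j},\quad\text{or}\quad|A_t|>\frac1{8j},\quad\text{or}\quad Y_t\notin(1/4,3/4)^j.$$

For $t\ge\tau$, all $u_t^i$ are zero. For $t<\tau$, use the first available option below.

1. *Common move.* There is $u$ with $\pi_t+u\in E$, $|u|\le\eta$, and $\langle u,v_{t,\omega_t}\rangle\ge\gamma$. Every policy uses $u$, and $A_{t+1,i}=A_{t,i}+s\langle u,v_{t,i}\rangle$.
2. *Private move.* There are $i$ and $u$ with $\pi_t+u\in E$, $|u|\le M\gamma$, and $\langle u,v_{t,i}\rangle\ge\gamma$. For one such pair, policy $i$ uses $u$ and the others use zero.
3. *No move.* Every policy uses zero.

Only common moves change $A$.

Before $\tau$, all action probabilities are at least $\kappa-\kappa/4-\eta\ge\kappa/2$, and the policies differ by at most $M\gamma$. Bayes' rule and the norm condition on modes give

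$$|\mu_{t+1}-\mu_t|\le C\gamma,\qquad|A_{t+1}-A_t|\le2s\eta. \tag{14}$$

**The effect of inexact imitation.** Put $Z=\min\{\kappa/4,(\sum_{t<H}r_t^2)^{1/2}\}$, which is determined by $h_\sigma$. We claim that $\bar{\mathbb E}Z\le C\varepsilon$. If $\delta=0$, the teacher is admitted and $Z=0$.

Otherwise, let $q$ be an admitted student within total variation $\delta$ of the teacher. Since $r_t\le|q_{h_t}-p_t|$, Lemma 6 gives

$$\mathbb E_pZ^{4/3}\le C\delta\int_0^{\kappa/4}\lambda^{-2/3}\,d\lambda\le C\delta.$$

Expanding the fourth power gives $\sum_a\bar q_t(a)^4/p_t(a)^3\le\exp(C|\bar q_t-p_t|^2)$. On every path, $\sum_{t<\sigma}|\bar q_t-p_t|^2\le2H\eta^2+\kappa^2/8$. Thus $W=\bar P(h_\sigma)/P_p(h_\sigma)$ satisfies

$$\mathbb E_pW^4\le\exp\big(C(H\eta^2+1)\big)\le C/\delta$$

when $b$ is small. Hölder's inequality gives $\bar{\mathbb E}Z=\mathbb E_p[WZ]\le C\sqrt\delta\le C\varepsilon$, proving the claim.

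Let $J=s\sum_{t<\sigma}r_t$. Cauchy–Schwarz gives $J\le s_0Z$, and $\sigma<H$ implies $Z=\kappa/4$. Therefore

$$\bar{\mathbb E}J\le C\varepsilon,\qquad\bar P(\sigma<H)\le C\varepsilon. \tag{15}$$

**Moves are frequent.** For $t<\tau$ we have $\omega_t\in\Omega$. By (14),

$$n|\omega_{t+1}-\omega_t|\le\big(C\sqrt{B\varepsilon}+16s_0\big)\theta\le\theta/2.$$

In particular, $|\omega_t-\omega_0|\le H\theta$.

Suppose the prompt is good and $\tau=H$. In each complete block of $n$ steps, one point $\hat\omega\in\mathcal N$ is within $\theta$ of every $\omega_t$. On at least half of those steps, the current envelope does not block the mode at $\hat\omega$. Consider such a step with $r_t\le\gamma$.

- If (6) fails at $q$, shorten $q-\pi_t$ to length $M\gamma$ if it is longer. By convexity, this gives a private move.
- If (7) fails at $q$, then $\langle q-\pi_t,v_{t,\omega_t}\rangle>\gamma+\theta|q-\pi_t|$. Shortening to length $\eta=\gamma/\theta$, if necessary, gives a common move.

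So at least $\lfloor H/n\rfloor n/2\ge H/4$ steps have a move or have $r_t>\gamma$.

**The gain.** Define

$$G=s\sum_{t<\tau}\sum_i\mu_{t,i}\langle u_t^i,v_{t,i}\rangle.$$

A private move contributes at least $s\gamma/(2j)$. Since $\mu_t=\omega_t+2A_t$, a common move contributes

$$\langle\mu_t,A_{t+1}-A_t\rangle\ge s\gamma+|A_{t+1}|^2-|A_t|^2-4s^2\eta^2.$$

Here $4s^2\eta^2\le s\gamma/2$. Telescoping shows that, on every path,

$$G\ge|A_\tau|^2+\frac{s\gamma}{2j}\,\#\{\text{moves}\}\ge0.$$

Let $\mathcal G$ be the event that the prompt is good and either $\tau=H$ or $|A_\tau|>1/(8j)$. Then

$$G+J\ge\frac{s_0B\varepsilon}{8j}\quad\text{on }\mathcal G. \tag{16}$$

If $\tau=H$, this follows from the count of $H/4$ steps. Otherwise it follows from $|A_\tau|^2>1/(64j^2)$ and the choice of $\varepsilon_0$.

**The attack lasts long enough.** There are four ways for $\mathcal G$ to fail under $\bar P$.

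- The prompt is not good. This has probability at most $1/4$ by (13).
- We have $\sigma<H$. This has probability at most $C\varepsilon$ by (15).
- We have $|\mu_\tau-\mu_0|>1/(2j)$. The posterior is a martingale, so (14) and Chebyshev's inequality bound the probability by $CH\gamma^2=CB^2\varepsilon^2$.
- The walk $Y$ exits at $\tau$ while $|A_\tau|\le1/(8j)$. The predictable drift of $Y^i$ differs from $A_{\tau,i}$ by at most $2J+2sM\gamma H\le1/16$. So some coordinate has martingale part at least $1/16$ in absolute value. Each martingale part has second moment at most $9s_0^2$, giving probability at most $Cs_0^2\le1/8$.

Hence $\bar P(\mathcal G)\ge1/2$ for small $\varepsilon_0$.

**Conclusion.** Until the walk freezes, the drift of $Y^i$ under $q^i$ is at least $s\langle u_t^i,v_{t,i}\rangle-2sr_t$. Also, $y^i\ge Y^i_\sigma-\mathbf 1\{\sigma<H\}$. Averaging over $i$ and using (15) and (16),

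$$\frac1j\sum_i\big(R_i(q^i)-R_i(p)\big)\ge\bar{\mathbb E}[G-2J]-\bar P(\sigma<H)\ge\Big(\frac{s_0B}{16j}-C\Big)\varepsilon.$$

For large $B$, the right side exceeds $\varepsilon$. Every $q^i$ is admitted, so this contradicts accuracy. This proves Proposition 5 and completes Theorem 1. ∎

### B.4 CAPS ON THE HARD TASK FOR BOXES

For the modes of Proposition 4(b), the drift of $Y^1$ before freezing is $s(q_t(0)-p_t(0))$. Round $p_t(0)$ up to a multiple $\bar p_t$ of $\varepsilon/\sqrt H$, and use the envelope $\{q\in\Delta:q(0)\le\bar p_t\}$. The teacher is admitted, and every admitted policy has total drift at most $s_0\varepsilon$. Thus $O(\sqrt H/\varepsilon)$ caps are $(\varepsilon,0)$-accurate on a task where logit boxes need $\Omega((\sqrt H/\varepsilon)^d)$ cells.
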